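# Convolutional Neural Operators of fixed size are universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of weights of a convolutional neural operator (CNO) does not depend on its resolution. We ask how many weights universal approximation requires when the resolution may grow, and prove that an absolute constant suffices. One architecture, given the four lowest Fourier features, approximates every continuous operator on every compact set of functions on the two-dimensional torus, to any accuracy, at all sufficiently high resolutions. This holds for standard activations such as ReLU, GELU and tanh. The cause is the anti-aliasing filter. For smooth activations, one extra grid point per direction in the activation layer gives universality, and without it universality fails. If several bandlimits may be used, a continuous activation is universal at fixed size if and only if it is not a polynomial.

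## 1 Introduction.

Many tasks in scientific computing require the solution of one PDE for many different inputs. Operator learning replaces the solver by a trained map between function spaces, such as a Fourier neural operator (FNO) [2] or the convolutional neural operator (CNO) of Raonić et al. [1]. Universal approximation theorems, going back to [3], show that such models can reach any accuracy once they are large enough.

Size is usually measured by the number of trainable parameters. Lanthaler and Stuart [4] showed that, for general Lipschitz operators, several standard architectures need a size exponential in a power of $1/\varepsilon$ to reach accuracy $\varepsilon$. Schwab, Stein and Zech [5] obtained algebraic size by using *super-expressive* activations or nonstandard ReLU architectures. With a super-expressive activation, a feedforward network of fixed size approximates all continuous functions of a fixed number of variables [6, 7, 8]. The usual activations, including ReLU and tanh, provably lack this property [7].

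A CNO has a resource that the parameter count ignores. Each activation is followed by a low-pass filter, introduced in [1] to remove aliasing. This filter has no weights, and its cutoff can be raised without changing the number of weights elsewhere. We therefore ask: *which operators can a CNO with a fixed number of weights approximate as its resolution grows?* Ordinary convolutions with small kernels become pointwise or differential operators in this limit [9], so one might expect only local operators. We show that every continuous operator is obtained. Our contributions are the following.

- We prove that one CNO architecture, with a single bandlimit, is universal for leaky ReLU and for every smooth non-polynomial activation.
- For smooth activations we determine exactly how much upsampling is needed. The activation must be evaluated on a grid finer than that of the signal, and any finer grid suffices.
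- For CNOs with several bandlimits we characterize the continuous activations that are universal at fixed size. They are exactly the non-polynomial ones.

Thus the classical criterion of Leshno et al. [10] for universality at unbounded size is, for CNOs, already the criterion at fixed size.

## 2 Convolutional Neural Operators.

**Setting.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and write $(x,y)$ for points of $\mathbb T^2$. Norms, inner products and convolutions use the normalized measure. A *target* is a continuous operator $\mathcal G^\dagger:U\to C(\mathbb T^2)$ on a compact set $U\subset L^2(\mathbb T^2)$. The error of an approximation $\mathcal G$ is
$$\|\mathcal G^\dagger-\mathcal G\|_U=\sup_{u\in U}\|\mathcal G^\dagger(u)-\mathcal G(u)\|_{L^\infty}.$$
This includes compact subsets of $H^r$, $r\ge0$, on which the $H^r$ and $L^2$ topologies agree. Approximation of $L^p$-valued operators, $1\le p<\infty$, reduces to this setting by taking Fejér means of the output.

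**Activation Layer.** Let $\mathcal B_w$ be the space of real trigonometric polynomials with frequencies in $\{-w,\dots,w\}^2$, and let $P_w$ be the Fourier projection onto it. For $N\ge 2w+1$, let $\Gamma_N$ be the uniform $N\times N$ grid through the origin, and set
$$P_w^Nf=\sum_{|k|_\infty\le w}\Big(\frac1{N^2}\sum_{z\in\Gamma_N}f(z)e^{-ik\cdot z}\Big)e^{ik\cdot(x,y)},\qquad P_w^\infty=P_w .$$
Each $P_w^N$ is the identity on $\mathcal B_w$. For a continuous $\sigma:\mathbb R\to\mathbb R$, the activation layer is
$$\Sigma f=P_w^N\sigma(f).$$
The choice $N=\infty$ is the continuous layer of [1], and $N=2(2w+1)$ is its discretization with upsampling factor two. For $N=2w+1$ nothing is filtered, and one recovers the pointwise activation of an ordinary convolutional network.

**Definition of CNO.** Put $\eta=2\pi/(2w+1)$. A convolution with a $3\times3$ kernel and a bias is a map
$$\mathcal Kv=b+\sum_{j\in\{-1,0,1\}^2}K_j\,v(\cdot-j\eta),$$
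where the matrices $K_j$ act on the channels. As in [1, Theorem B.2], we append Fourier features to the input, but only the lowest ones, $\mathbf e=(\cos x,\sin x,\cos y,\sin y)$. A *CNO of size $(L,c)$ and bandlimit $w$* is a map
$$\mathcal G(u)=\mathcal K_L\circ\Sigma\circ\mathcal K_{L-1}\circ\cdots\circ\Sigma\circ\mathcal K_0\,(P_wu,\mathbf e)\tag{2.1}$$
with at most $c$ channels per hidden layer. It is a chain of the invariant blocks of [1], and it has $O(Lc^2)$ weights whatever $w$ is.

**Multiscale CNO.** Upsampling, downsampling and skip connections allow channels with different bandlimits. A *multiscale CNO with $S$ hidden channels* starts from $(v_{-4},\dots,v_0)=(P_wu,\mathbf e)$, computes
$$v_i=P_{w_i}\,\sigma\Big(b_i+\sum_{j<i}a_{ij}v_j\Big),\qquad 1\le i\le S,\tag{2.2}$$
and returns an affine combination of the $v_i$. These are the elementary operations of [1] with $1\times1$ kernels. We do not require them to be arranged in a single U shape.

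## 3 Universal Approximation by CNOs of Fixed Size.

Our first theorem concerns a single bandlimit. It is proved in the Supplementary Material (**SM** A).

**Theorem 3.1.** *There are absolute constants $L$ and $c$ with the following property. Assume that either*

- **(a)** *$\sigma$ is $C^\infty$ and not a polynomial on some open interval, and $N=N(w)$ satisfies $2w+2\le N\le\infty$; or*
- **(b)** *$\sigma(t)=\max(t,\alpha t)$ with $0\le\alpha<1$, and $N=\infty$.*

*Then for every target $\mathcal G^\dagger$, every $\varepsilon>0$ and every sufficiently large $w$, there is a CNO $\mathcal G$ of size $(L,c)$ and bandlimit $w$ with*
$$\|\mathcal G^\dagger-\mathcal G\|_U<\varepsilon .$$
*If $N>3w$, all kernels can be taken to be $1\times1$.*

With $1\times1$ kernels, the filter is the only operation that connects different points. With several bandlimits, no regularity beyond continuity is needed (**SM** B).

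**Theorem 3.2.** *There is an absolute constant $S$ with the following property. For every continuous non-polynomial $\sigma$, every target $\mathcal G^\dagger$ and every $\varepsilon>0$, some multiscale CNO with $S$ hidden channels satisfies $\|\mathcal G^\dagger-\mathcal G\|_U<\varepsilon$. If $\sigma$ is a polynomial, neither (2.1) nor (2.2) is universal at any fixed size.*

Once a network in Theorem 3.1(b) or 3.2 is fixed, its projections can be computed on a sufficiently fine finite grid with arbitrarily small additional error. This follows because Riemann sums converge uniformly on compact subsets of $C(\mathbb T^2)$.

The next proposition (**SM** C) shows that the threshold $N\ge2w+2$ is sharp, and that FNOs behave differently.

**Proposition 3.3.** *Let $\sigma$ be any continuous function.*

1. *Let $N=2w+1$. For each $L$ there is a target on which every CNO (2.1) has error at least $1/2$, for all $c$ and $w$.*
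2. *For each $p$ there is a target on which every FNO whose Fourier layers read at most $p$ real Fourier coefficients in total has error at least $1$.*

Finally, for translation equivariant targets, the features can be computed from the input (**SM** C).

**Corollary 3.4.** *In case (b), suppose that $U$ is translation invariant, that $\mathcal G^\dagger$ commutes with translations, and that $\hat u(1,0)\,\hat u(0,1)\ne0$ on $U$. Then Theorem 3.1 holds without Fourier features, after adding one branch of fixed size at bandlimit $1$.*

Some condition on $U$ is needed here. On constant inputs, a leaky ReLU CNO without features is a piecewise linear function with boundedly many pieces.

**Role of the filter.** Filtered multiplication is not associative. For $f=\sum_l f_l(x)e^{ily}\in\mathcal B_w$, one has
$$f-P_w\big(e^{-iy}P_w(e^{iy}f)\big)=f_w(x)\,e^{iwy}.\tag{3.1}$$
So two multiplications isolate the highest frequency, however large $w$ is. For smooth $\sigma$ and small $t$, the coefficient of $e^{iwy}$ in $\sigma(b+t\operatorname{Re}(ze^{iy}))$ is proportional to $z^w$ to leading order. A bounded number of layers therefore computes $(1+iv/w)^w$, which tends to $e^{iv}$. In this way the filter turns an ordinary activation into a periodic one.

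## 4 Discussion.

**Summary.** We have shown that the number of weights of a CNO need not grow with the accuracy. Two consequences follow. No unbounded lower bound on the number of weights can hold unless the resolution or the weights are also restricted. Moreover, a fixed CNO architecture shatters every finite set of inputs at high enough resolution, so its pseudo-dimension has no bound independent of the resolution.

**Comparison to Related Work.** The closest result is the universality theorem of [1], where the width and the kernel size grow with the accuracy. The operator networks of [11] have bounded width but growing depth, and the recent flow-based operators of [12] also need growing depth. The networks of [5] have size algebraic in $1/\varepsilon$. The fixed-size networks of [6, 7, 8] need special activations, and their size grows with the input dimension. Here the input is infinite-dimensional, the size is constant, and every non-polynomial continuous activation is allowed. This does not contradict [4], whose measure of complexity would count the network unrolled over the grid.

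Several ingredients of the proofs are borrowed.

- Storing many numbers in one frequency by an irrational winding is the method of [7, 8]. Combining such an oscillation with a Dirac comb and an integration goes back to Boshernitzan [13].
- Obtaining products from second differences is standard; see [7, Lemma 3]. Differentiating a mollified activation is the argument of [10].
- Dealiasing by phase shifts is due to Patterson and Orszag [14], and smoothing a nonlinearity by a fast oscillation is classical dithering [15].
- The shallow operators in **SM** A.4 are of the type used in [3], and the restriction to the line $y=nx$ is Kronecker substitution.

**Limitations and Future Work.** The theorems give no rates, and the construction is not a training method. The weights and the resolution can be enormous. By [16], general Lipschitz operators require exponentially many bits, however those bits are distributed among the parameters.

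We also need exact filters, as in the definition in [1] and in the implementation of [17]. The experiments in [1] use windowed filters with a fixed number of taps. These have bounded receptive fields, so the proof of Proposition 3.3(1) applies to them. We leave open whether Theorem 3.1 holds for leaky ReLU with $N=2(2w+1)$, and whether it holds in one space dimension.

---

# Supplementary Material

## A Proof of Theorem 3.1.

Throughout, $w\ge2$, and a complex function is stored as two real channels. For $f=\sum_lf_l(x)e^{ily}$ put
$$E_yf=f_0,\qquad R_yf=\sum_{l\ge0}f_l(x)e^{ily},$$
and define $E_x$ and $R_x$ likewise. Every construction below also holds with $x$ and $y$ exchanged. We write $f\odot g=P_w(fg)$ and $D_m(t)=\sum_{|k|\le m}e^{ikt}$. In case (a), $I$ denotes an open interval on which $\sigma$ is smooth and not a polynomial.

### A.1 Operations at a fixed bandlimit

We allow networks (2.1) with any fixed numbers of input and output channels, in addition to the features $\mathbf e$. A network with no input is simply a function. Let $\overline{\mathcal N}_w(L,c)$ be the set of locally uniform limits of networks of size $(L,c)$ and bandlimit $w$. We call a family of maps *realizable* if its members lie in these sets for one pair $(L,c)$, independent of $w$ and of all other parameters of the family.

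The identity is realizable. In case (b), $(1+\alpha)t=\sigma(t)-\sigma(-t)$. In case (a), choose $b\in I$ with $\sigma'(b)\ne0$; then
$$f=\lim_{t\to0}\frac{\Sigma(b+tf)-\sigma(b)}{t\sigma'(b)}.$$
Hence channels, including $\mathbf e$, can be carried through layers. Composition respects locally uniform limits on finite-dimensional spaces. Realizability is therefore preserved by limits, and by a bounded number of compositions, parallel arrangements and affine combinations.

**Lemma A.1.** *The following maps are realizable:*

1. *$(f,g)\mapsto f\odot g$;*
2. *$E_y$ and $R_y$;*
3. *$v\mapsto P_w^N\,\Theta_w(E_yv)$, for certain functions $\Theta_w:\mathbb R\to\mathbb C$ with $\Theta_w(t)\to e^{it}$ in $C^1_{\rm loc}(\mathbb R)$ as $w\to\infty$.*

*Proof.* Part 2 follows once the product and the function $e^{iwy}$ are realizable, because on $\mathcal B_w$ and its complexification
$$R_yf=e^{iwy}\odot(e^{-iwy}\odot f),\qquad E_yf=R_yf+\overline{R_y\bar f}-f .$$

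**Step 1: products in case (a).** Choose $b\in I$ with $\sigma''(b)\ne0$. As $t\to0$,
$$t^{-2}\big(\Sigma(b+tf)+\Sigma(b-tf)-2\sigma(b)\big)\to\sigma''(b)\,P_w^N(f^2).$$
If $N>3w$, then $P_w^N(f^2)=P_w(f^2)$. If $2w+2\le N\le3w$, then
$$P_w^N(f^2)=\sum_{j\in\{-1,0,1\}^2}A_j(f),\qquad A_j(f)=\sum_{|k|_\infty\le w}\widehat{f^2}(k+jN)\,e^{ik\cdot(x,y)} .$$
For $a\in\{-1,0,1\}^2$ let $S_af=f(\cdot+a\eta)$, which is a $3\times3$ convolution. With $\theta=N\eta\in(2\pi,3\pi)$ we have $S_{-a}A_j(S_af)=e^{i(j\cdot a)\theta}A_j(f)$. Put
$$\mu_{\pm1}=\frac1{2-2\cos\theta},\qquad \mu_0=\frac{-2\cos\theta}{2-2\cos\theta}.$$
The sum $\sum_{r=-1}^1\mu_re^{ijr\theta}$ equals $1$ for $j=0$ and vanishes for $j=\pm1$. Consequently
$$\sum_a\mu_{a_1}\mu_{a_2}\,S_{-a}P_w^N\big((S_af)^2\big)=A_0(f)=P_w(f^2).$$
Polarization gives part 1. This is the only place in the proof where kernels larger than $1\times1$ are used.

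**Step 2: powers in case (a).** By (3.1), the map $Tf=f_w(x)e^{iwy}$ is realizable. Choose $b\in I$ with $\sigma^{(w)}(b)\neq0$, and let $z=z(x)$ be a complex function of bandlimit $w$. Expand $\sigma(b+t(ze^{iy}+\bar ze^{-iy}))$ in $t$ to order $w$. All terms have $y$-frequencies in $[-w,w]$, and the frequency $w$ occurs only in the term containing $t^wz^w$. Hence, locally uniformly in $z$,
$$\lim_{t\to0}\frac{w!}{\sigma^{(w)}(b)\,t^w}\;T\,\Sigma\big(b+t(ze^{iy}+\bar ze^{-iy})\big)=P_w^N(z^w)\,e^{iwy}.$$
Taking $z=1$ gives $e^{iwy}$, and thus part 2. We may now take $z=1+iE_yv/w$, noting that $ze^{iy}=z\odot e^{iy}$. Multiplying the result by $e^{-iwy}$ gives part 3 with $\Theta_w(t)=(1+it/w)^w$.

**Step 3: the highest frequency in case (b).** The maps $f\mapsto P_w|f|$ and $f\mapsto P_wf_+$ are realizable, since $(1-\alpha)|t|=\sigma(t)+\sigma(-t)$. Let $\phi=\phi(x)$ be a realizable function with only simple zeros. For $t>0$,
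$$|\phi+tf|+|\phi-tf|-2|\phi|=2\big(t|f|-|\phi|\big)_+ .$$
The right side is supported within $O(t)$ of the zeros $\xi$ of $\phi$. Substitute $x=\xi+ts$ near each zero, and use $\int_{\mathbb R}(A-B|s|)_+\,ds=A^2/B$. This gives, locally uniformly in $f\in\mathcal B_w$,
$$t^{-2}P_w\big(t|f|-|\phi|\big)_+\to P_w\Big(f^2\sum_{\xi}\frac{\delta_\xi(x)}{|\phi'(\xi)|}\Big),$$
where $\delta_\xi$ is the Dirac mass with respect to $dx$. By polarization, the bilinear map
$$H_\phi(f,g)=P_w\Big(fg\sum_\xi\frac{\delta_\xi(x)}{|\phi'(\xi)|}\Big)$$
is realizable.

Each translate $D_w(x-a)$ is realizable, as a limit of multiples of $P_w(\cos(x-a)-1+\delta)_+$ when $\delta\downarrow0$. By difference quotients, so is $D_w'$. Let $n=2w+1$ and $\xi_j=2\pi j/n$ for $0\le j<n$. The zeros of $D_w$ are $\xi_1,\dots,\xi_{n-1}$, and at these points
$$D_w'(\xi_j)=\frac{n(-1)^j}{2\sin(\xi_j/2)} .$$
Since $P_w\delta_\xi=D_w(x-\xi)/2\pi$, every $f=f(x)$ satisfies
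$$H_{D_w}(f,1)(\xi_j)=\pi^{-1}f(\xi_j)\sin(\xi_j/2),\qquad 0\le j<n .$$
Apply this map twice to $D_w'$. At $\xi_j$, the result has the value
$$\frac n{2\pi^2}(-1)^j\sin(\xi_j/2)=-\frac n{2\pi^2}\sin(w\xi_j).$$
These $n$ values determine a trigonometric polynomial of degree $w$, so $\sin wx$ is realizable. Replacing $x$ by $x+\pi/2w$ throughout gives $\cos wx$.

**Step 4: products and powers in case (b).** The zeros of $\sin wx$ and $\cos wx$ together form a uniform grid of $4w$ points. Therefore
$$H_{\sin wx}(f,g)+H_{\cos wx}(f,g)=\frac2\pi P_w\Big(fg\sum_{j\in\mathbb Z}e^{4ijwx}\Big)=\frac2\pi\,f\odot g,$$
because $fg\in\mathcal B_{2w}$. This proves parts 1 and 2.

Let $m$ be the even number in $\{w-1,w\}$. The function $e^{-imy}$ is realizable, and the $m$-th Fourier coefficient of $|\cos y|$ is $\gamma_m=\pm2/(\pi(m^2-1))\ne0$. For $z=1+iE_yv/m$ we get
$$E_y\Big(e^{-imy}\odot P_w\big|\operatorname{Re}(ze^{iy})\big|\Big)=\gamma_mP_w\big(|z|\,(z/|z|)^m\big).$$
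This is part 3 with $\Theta_w(t)=(1+t^2/m^2)^{1/2}e^{im\arctan(t/m)}$. ∎

### A.2 The limit of large bandlimits

Let $X=W^{1,4}(\mathbb T^2)$. We call a map $F:X^d\to X^{d'}$ *attainable with size $(L,c)$* if there are $F_w\in\overline{\mathcal N}_w(L,c)$ such that
$$f_w\in\mathcal B_w^d,\quad f_w\to f\ \text{in }X^d\qquad\Longrightarrow\qquad F_w(f_w)\to F(f)\ \text{in }X^{d'} .$$
Here $f_w$ denotes a sequence indexed by the bandlimit. A family is *attainable* if one size serves all its members.

Attainability is preserved by a bounded number of compositions, parallel arrangements and affine combinations. For $d=0$, it says that the distance from a function to $\overline{\mathcal N}_w(L,c)$ tends to zero. Hence the functions attainable with a given size form a **closed** subset of $X$.

By Lemma A.1, Lemma D.1 and the chain rule, the following are attainable:
$$(f,g)\mapsto fg,\qquad E_x,\ E_y,\ R_x,\ R_y,\qquad v\mapsto e^{iE_yv},\qquad v\mapsto e^{iE_xv}.\tag{A.1}$$
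In particular, we may take sines and cosines of functions that depend on one variable.

We also need a nonlinear operation on functions of two variables. For each $m\geq1$ we choose a function $\rho$ such that $h(\theta)=\rho(\cos\theta)$ satisfies
$$\hat h(l)\ne0\qquad\text{for }|l|\le m.\tag{A.2}$$

In case (b), take $\rho(t)=(t-1+\delta)_+$ with $\delta>0$ small.

In case (a), take a subinterval of $I$ on which $\sigma^{(m)}\ne0$. By Rolle's theorem it contains a point $b$ with $\sigma^{(l)}(b)\ne0$ for $1\le l\le m$. Let $\rho(t)=\sigma(b+at)+\text{const}$. Then
$$\hat h(\pm l)=\sigma^{(l)}(b)\frac{(a/2)^l}{l!}+O(a^{l+1}),\qquad 1\le l\le m,$$
so (A.2) holds for small $a>0$ and a suitable constant. We also require $[b-2a,b+2a]\subset I$.

In both cases $h$ is Lipschitz and $h''$ is a finite measure. By Lemma D.1, if $f$ is an attainable function with values in $[-1,1]$, then $\rho(f)$ is attainable, with a size independent of $m$.

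### A.3 Generating an arbitrary function

**Lemma A.2.** *The family of all trigonometric polynomials on $\mathbb T^2$ is attainable. So is the family of all projections $P_m$.*

*Proof.* **Step 1: one variable.** Let $\psi(y)$ be a real trigonometric polynomial of degree at most $m$, and take $h$ as in (A.2). For $M\in\mathbb N$, let $s(x)=\sin(M\sin x)$, and let $Z$ be its finite zero set. The zeros are simple because $M\notin\pi\mathbb Z$, and the largest gap in $Z$ tends to zero as $M\to\infty$. Put
$$v=\cos\big(\gamma(2+\cos(x-a))\big),\qquad q=A\cos(\lambda v),\qquad g_\Lambda=\Lambda\,q\,s'\cos(\Lambda^2s^2).$$
We have $s'=M\cos x\cos(M\sin x)$, and $\cos(y-x)$ is a quadratic polynomial in the features. Therefore the functions
$$(h*g_\Lambda)(y)=E_x\big(h(y-x)\,g_\Lambda(x)\big)$$
are attainable, with a size independent of all parameters.

The Fresnel integral $F(t)=\int_0^t\cos(r^2)\,dr$ is bounded and tends to $\pm\sqrt{\pi/8}$ at $\pm\infty$. Thus $F(\Lambda s)\to\sqrt{\pi/8}\,\operatorname{sign}s$ in $L^4$ as $\Lambda\to\infty$. Since $g_\Lambda=q\,(F(\Lambda s))'$,
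$$h*g_\Lambda=h'*\big(qF(\Lambda s)\big)-h*\big(q'F(\Lambda s)\big).$$
Because $h''$ is a finite measure, this converges in $W^{1,4}(\mathbb T)$. The limit is a nonzero constant multiple of
$$\sum_{\xi\in Z}\operatorname{sign}(s'(\xi))\,q(\xi)\,h(y-\xi).\tag{A.3}$$

Choose $a$ so that the positive numbers $2+\cos(\xi-a)$, $\xi\in Z$, are distinct. Then the $v(\xi)$ are linearly independent analytic functions of $\gamma$. Each nontrivial rational combination of them has only countably many zeros, so for some $\gamma$ the numbers $v(\xi)$ are linearly independent over $\mathbb Q$. By Kronecker's theorem (Theorem D.3), the vectors $(q(\xi))_{\xi\in Z}$ are dense in $\mathbb R^Z$ as $A$ and $\lambda$ vary.

By (A.3) and closedness, all linear combinations of the functions $h(y-\xi)$, $\xi\in Z$, are attainable with one size. By (A.2), $\psi=h*p$ for a trigonometric polynomial $p$. The map $\xi\mapsto h(\cdot-\xi)$ is continuous into $W^{1,4}(\mathbb T)$, so the Riemann sums of $h*p$ over $Z$ converge to $\psi$ as $M\to\infty$. Thus $\psi$ is attainable with the same size.

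**Step 2: projections.** The functions $e^{ikx}$, $k\in\mathbb Z$, are now attainable. The map $f\mapsto e^{ikx}R_x(e^{-ikx}f)$ keeps exactly the $x$-frequencies that are at least $k$. Take the difference of these maps for $k=-m$ and $k=m+1$, and then do the same in $y$. This gives $P_m$.

**Step 3: two variables.** Let $\Phi\in\mathcal B_m$, let $n=2m+1$, and put
$$g(x)=\sum_{|k|,|l|\le m}\frac{\hat\Phi(k,l)}{\hat h(l)}\,e^{i(k+ln)x}.$$
The integers $k+ln$ in this sum are distinct. The Fourier coefficient of $g(x)h(y-nx)$ at $(k,l)$ is $\hat h(l)\,\hat g(k+ln)$. Hence
$$\Phi=P_m\big(g(x)\,\rho(\cos y\cos nx+\sin y\sin nx)\big),$$
which is attainable by Steps 1 and 2. ∎

### A.4 Approximating an arbitrary operator

**Step 1: reduction to a shallow operator.** Consider the functions $\psi(x,y)\cos(\beta+\langle\phi,u\rangle)$ on $U\times\mathbb T^2$, where $\phi,\psi$ are trigonometric polynomials and $\beta\in\mathbb R$. Their span is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, there are $m$, $J$, real numbers $\beta_j$ and functions $\phi_j,\psi_j\in\mathcal B_m$ such that
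$$\mathcal G_1(u)=\sum_{j=1}^J\psi_j\cos\big(\beta_j+\langle\phi_j,u\rangle\big)$$
satisfies $\|\mathcal G^\dagger-\mathcal G_1\|_U<\varepsilon/4$.

**Step 2: a formula of fixed length.** We place the $J$ neurons of $\mathcal G_1$ at distinct points $y_1,\dots,y_J$ of a single channel. Let $\ell_j(y)$ be real trigonometric polynomials with $\ell_j(y_i)=\delta_{ij}$. Let $\kappa$ be a Fejér kernel and $n\ge2m+1$. Define
$$\Phi_0=\sum_j\beta_j\ell_j(y),\qquad \Phi_1=D_m(nx-y),$$
$$\Phi_2=\sum_j\phi_j(x,nx)\,\ell_j(y),\qquad\Phi_3=\sum_j\psi_j(x,nx)\,\kappa(y-y_j),$$
and set
$$V(u)=\Phi_0+E_x\big(\Phi_2\,E_y(\Phi_1u)\big),\qquad \mathcal G_2(u)=P_m\Big(\Phi_1\,E_y\big(\Phi_3\cos V(u)\big)\Big).\tag{A.4}$$
Note that $V(u)$ depends on $y$ alone. For $\phi\in\mathcal B_m$, put
$$\phi^{[n]}=\phi(x,nx)\,\Phi_1=\sum_{|k|,|l|,|l'|\le m}\hat\phi(k,l)\,e^{i(k+(l-l')n)x}e^{il'y}.$$
The terms with $l=l'$ sum to $\phi$. The others have $x$-frequency at least $n-m>m$ in absolute value. So $P_m\phi^{[n]}=\phi$, and $\phi^{[n]}\to\phi$ weakly in $L^2$ as $n\to\infty$. From (A.4) we obtain
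$$V(u)(y_j)=\beta_j+\langle\phi_j^{[n]},u\rangle,\qquad\mathcal G_2(u)=\sum_j\psi_j\cdot\big(\kappa*\cos V(u)\big)(y_j).$$
The weak convergence is uniform when tested against the compact set $U$. For fixed $n$, the functions $\cos V(u)$, $u\in U$, are equicontinuous. Taking first $n$ and then the degree of $\kappa$ large, we get $\|\mathcal G_1-\mathcal G_2\|_U<\varepsilon/4$.

**Step 3: implementation by a CNO.** By Lemma A.2, there are realizable functions $\Phi_{i,w}\to\Phi_i$ in $X$. Put
$$Y_w(u)=E_y(\Phi_{1,w}\odot P_wu),\qquad V_w(u)=\Phi_{0,w}+E_x\big(\Phi_{2,w}\odot Y_w(u)\big).$$
These are realizable maps of $P_wu$. If $u_w\to u$ in $L^2$, then $Y_w(u_w)\to E_y(\Phi_1u)$ in $L^2(\mathbb T)$.

As $Y_w$ depends only on $x$, we have $E_x(\Phi_{2,w}\odot Y_w)=E_x(\Phi_{2,w}Y_w)$. By the Cauchy–Schwarz inequality in $x$, the map $(\Phi,Y)\mapsto E_x(\Phi Y)$ is bounded from $X\times L^2(\mathbb T)$ to $X$. Hence $V_w(u_w)\to V(u)$ in $X$.

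The remaining operations in (A.4) are attainable by (A.1) and Lemma A.2. We obtain $F_w\in\overline{\mathcal N}_w(L,c)$ with $F_w(P_wu_w)\to\mathcal G_2(u)$ in $X$ whenever $u_w\to u$ in $L^2$. The number of operations used at each stage was absolute, so $L$ and $c$ are absolute.

Since $U$ is compact, $\mathcal G_2$ is continuous and $X$ embeds in $C(\mathbb T^2)$, it follows that $\|F_w\circ P_w-\mathcal G_2\|_U<\varepsilon/4$ for all large $w$. Finally, some network of size $(L,c)$ is within $\varepsilon/4$ of $F_w$ on the compact set $P_wU$. ∎

## B Proof of Theorem 3.2.

Suppose first that $\sigma$ is a polynomial of degree at most $r$, with $r\ge1$. An activation layer multiplies the degree of a trigonometric polynomial by at most $r$. Indeed, if that new degree is at most the bandlimit, the filter does nothing, and otherwise the bandlimit itself is the smaller bound. Thus $\mathcal G(0)\in\mathcal B_D$, with $D=r^L$ for (2.1) and $D=r^S$ for (2.2). The target with constant value $\cos((D+1)x)$ cannot be approximated.

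Now let $\sigma$ be continuous and not a polynomial. In this section, a family of maps $\mathcal B_w^d\to\mathcal B_W^{d'}$ is *realizable* if each member is a locally uniform limit of networks (2.2) with values in $\mathcal B_W^{d'}$ and an absolutely bounded number of channels. The hidden bandlimits are unrestricted. As before, realizability is preserved by limits and by boundedly many compositions.

It suffices to prove that
$$f\mapsto P_w\cos f\quad\text{is realizable.}\tag{B.1}$$
Indeed, Theorem 3.1(a) applies to the activation $\cos$ with $N=\infty$ and $1\times1$ kernels, and (B.1) can be substituted for each of its at most $Lc$ hidden channels. Below, $\mathbb E$ denotes the average over independent uniform angles $\theta,\theta_1,\theta_2,\dots$

**Step 1: pure frequencies.** For $n\ge1$ let
$$c_n(a,b)=\mathbb E\big[\sigma(b+a\cos\theta)\cos n\theta\big].$$
Since $\sigma$ is not a polynomial, there is $\chi\in C_c^\infty(\mathbb R)$ with $\int\sigma\chi^{(n)}\ne0$. Taylor expansion of the smooth function $t\mapsto\int\sigma(b+t)\chi(b)\,db$ gives
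$$\int c_n(a,b)\chi(b)\,db=\frac{(-a/2)^n}{n!}\int\sigma\chi^{(n)}+O(|a|^{n+1}).\tag{B.2}$$
In particular, $c_n(a,b)\ne0$ for some $a,b$. The identity
$$(P_n-P_{n-1})\,\sigma\big(b+a\cos(x-x_0)\big)=2c_n(a,b)\cos\big(n(x-x_0)\big)$$
shows that all functions $\cos nx$ and $\sin nx$ are realizable.

**Step 2: products.** Let $\sigma_\delta(t)=\mathbb E\,\sigma(t+\delta\sum_{j=1}^8\cos\theta_j)$. By Lemma D.2, for every $W$,
$$P_W\,\sigma\Big(f+\delta\sum_{j=1}^8\cos(M^jx)\Big)\to P_W\sigma_\delta(f)\qquad\text{as }M\to\infty .$$
The characteristic function of $\sum_{j=1}^8\cos\theta_j$ is $J_0(\xi)^8=O(|\xi|^{-4})$, where $J_0$ is the Bessel function. So this sum has a compactly supported $C^2$ density, and $\sigma_\delta\in C^2$.

Since $\sigma_\delta\to\sigma$ locally uniformly, some $\sigma_\delta$ is not affine. Second differences at a point where $\sigma_\delta''\neq0$, followed by polarization, show that $(f,g)\mapsto P_W(fg)$ is realizable for all input bandlimits and all $W$. For large $W$ this is the exact product.

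**Step 3: multiplying an angle.** For $z\in\mathbb C$ and $b\in\mathbb R$, put
$$C_n(z,b)=\mathbb E\big[\sigma\big(b+\operatorname{Re}(ze^{i\theta})\big)e^{-in\theta}\big].$$
For real $a$ and $\varphi$, we have $C_n(ae^{i\varphi},b)=c_n(a,b)e^{in\varphi}$. If $z$ and $b$ are bandlimited functions, Lemma D.2 gives
$$P_W\Big(e^{-inMx}P_{W+nM}\,\sigma\big(b+\operatorname{Re}(ze^{iMx})\big)\Big)\to P_WC_n(z,b)\qquad\text{as }M\to\infty,$$
because the inner projection does not affect the left side.

As $W\to\infty$, $P_WC_n(z,b)\to C_n(z,b)$ in $L^2$, locally uniformly in $(z,b)$. The squares then converge in $L^1$, so
$$(\omega,z,b)\mapsto P_w\big(\omega\,C_n(z,b)^2\big)$$
is realizable. For constants $r,B>0$, insert
$$\omega=\sin^2Mx,\qquad z=r\Big(1+\frac{if}{2n}\Big)\cos Mx,\qquad b=B\cos(M^2x),$$
and let $M\to\infty$. By Lemma D.2, $f\mapsto P_w\tau_n(f)$ is realizable, where
$$\tau_n(t)=\mathbb E\Big[\sin^2\theta_1\;C_n\Big(r\big(1+\tfrac{it}{2n}\big)\cos\theta_1,\ B\cos\theta_2\Big)^2\Big].$$

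Write $1+it/2n=\lambda e^{i\varphi}$ with $\lambda\ge1$ and $\varphi=\arctan(t/2n)$. Define
$$\gamma(a)=\mathbb E\,c_n(a,B\cos\theta)^2,\qquad\Psi(r)=\int_{-r}^r\gamma(a)\sqrt{1-a^2/r^2}\,da .$$
The substitution $a=\lambda r\cos\theta_1$ gives
$$\tau_n(t)=e^{2in\varphi}\,\frac{\Psi(\lambda r)}{\pi\lambda r}.\tag{B.3}$$

**Step 4: controlling the amplitude.** The coefficient $c_n$ may be very irregular, but $\Psi$ is continuous and nondecreasing because $\gamma\ge0$. Choose $B$ so that $\chi$ is supported in $[-B,B]$. The density of $B\cos\theta$ is at least $1/(\pi B)$ on that interval. By (B.2) and the Cauchy–Schwarz inequality, $\gamma(a)$ is bounded below by a positive multiple of $a^{2n}$ for small $|a|$.

Consequently $\Psi(r)r^{-2n-2}\to\infty$ as $r\downarrow0$. For sufficiently small $r_0>0$, the maximum of this function on $[r_0,2]$ is therefore attained at some $r\le1$. With this choice of $r$,
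$$1\le\frac{\Psi(\lambda r)}{\Psi(r)}\le\lambda^{2n+2}\qquad\text{for }1\le\lambda\le2 .$$

Make these choices for each $n$, and let $n\to\infty$ with $t$ in a bounded set. Then $2n\varphi\to t$ and
$$\lambda^{2n+2}=\big(1+t^2/4n^2\big)^{n+1}\to1 .$$
By (B.3), $\tau_n(t)/\tau_n(0)\to e^{it}$ locally uniformly. The number of channels depends on neither $n$ nor $\sigma$. Taking real parts proves (B.1). ∎

## C Proofs of Proposition 3.3 and Corollary 3.4.

*Proof of Proposition 3.3.* (1) For $N=2w+1$, the layer $\Sigma$ acts pointwise on grid values. Hence $\mathcal G(u)(0,0)$ depends on at most $(2L+3)^2$ values of $P_wu$. Let $U$ be the $L^2$ unit ball of $\mathcal B_{L+2}$, and let $\mathcal G^\dagger(u)$ be the constant function $\|u\|_{L^2}$. Since $\dim\mathcal B_{L+2}=(2L+5)^2$, all these values vanish for some $u$ of norm one. The network gives the same value at the origin for $u$ and for $0$, while the targets differ by $1$.

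(2) An FNO consists of pointwise maps, which may depend on position, and of Fourier layers that read finitely many Fourier coefficients [2]. Let $\chi_0,\dots,\chi_p$ be smooth bumps of height one with disjoint supports in $\{0<x<\pi\}$. Put
$$U=\Big\{u_t=\sum_it_i\chi_i:\ |t|_\infty=1\Big\},\qquad\mathcal G^\dagger(u)(x,y)=u(x-\pi,y).$$
All inputs vanish on $\{\pi\le x\le2\pi\}$. By induction over the layers, the output there is determined by the $p$ coefficients read, and these are continuous functions of $t$. By the Borsuk–Ulam theorem they agree for some pair $t,-t$. The two targets differ by $2$ at some point of that region. ∎

*Proof of Corollary 3.4.* Let $\varphi_1$ and $\varphi_2$ be the arguments of $\hat u(1,0)$ and $\hat u(0,1)$, and let $T_\varphi f=f(\cdot+\varphi)$. At bandlimit $1$, every Fourier multiplier that preserves real functions is a $3\times3$ convolution. One convolution of $P_1u$ therefore gives the four components of $T_\varphi\mathbf e$, each multiplied by $|\hat u(1,0)|$ or $|\hat u(0,1)|$. These factors are bounded below on $U$.

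Let $\operatorname{clip}(t)=(|t+1|-|t-1|)/2$. Uniformly for $a>0$ bounded away from zero,
$$P_1\operatorname{clip}\big(\lambda a\cos(x+\varphi_1)\big)\to\tfrac4\pi\cos(x+\varphi_1)\qquad\text{as }\lambda\to\infty,$$
and likewise for the other three components. So a branch of fixed size approximates $T_\varphi\mathbf e$ uniformly on $U$.

Write the CNO from Theorem 3.1 as $\mathcal F(P_wu,\mathbf e)$. Its layers commute with translations, so
$$\mathcal F(P_wu,T_\varphi\mathbf e)=T_\varphi\,\mathcal F(P_wT_{-\varphi}u,\mathbf e).$$
The right side is uniformly within less than $\varepsilon$ of $T_\varphi\mathcal G^\dagger(T_{-\varphi}u)=\mathcal G^\dagger(u)$. By continuity of $\mathcal F$, this remains true when $T_\varphi\mathbf e$ is replaced by the output of the branch with $\lambda$ large. ∎

## D Auxiliary results.

The space $X=W^{1,4}(\mathbb T^2)$ embeds in $C(\mathbb T^2)$, and multiplication is continuous on it. We use the following classical facts [18], applied in each variable. They hold for $1<p<\infty$, $T\in\mathcal B_w$ and $N\ge2w+1$, with constants depending only on $p$.

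- The operators $R_x$, $R_y$ and $P_w$ are bounded on $L^p$ (M. Riesz).
- $\|g-P_wg\|_p\le Cw^{-1}\|\nabla g\|_p$ (Jackson).
- $\|\nabla T\|_p\le Cw\|T\|_p$ (Bernstein).
- $N^{-2}\sum_{z\in\Gamma_N}|T(z)|^p\le C\|T\|_p^p$ (Marcinkiewicz).

**Lemma D.1.** *The operators $E_x,E_y,R_x,R_y$ are bounded on $X$. If $f_w\to f$ in $X$, then $P_w^Nf_w\to f$ in $X$ for any choice of $2w+1\le N(w)\le\infty$. Moreover, for real functions, $\rho(f_w)\to\rho(f)$ in $X$ if $\rho(t)=t_+$ or if $\rho$ is $C^1$ near the range of $f$.*

*Proof.* The operators $E_x,E_y,R_x,R_y,P_w$ commute with derivatives, so they are uniformly bounded on $X$. By density, $P_wf\to f$ in $X$.

For finite $N$, we have $\langle P_w^Ng,\psi\rangle=N^{-2}\sum_zg(z)P_w\psi(z)$. Apply Hölder's inequality, the Marcinkiewicz and Riesz bounds in $L^{4/3}$, and then the Sobolev embedding on each grid cell. This gives
$$\|P_w^Ng\|_4\le C\Big(N^{-2}\sum_z|g(z)|^4\Big)^{1/4}\le C\big(\|g\|_4+N^{-1}\|\nabla g\|_4\big).$$
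For $g=f-P_wf$ we have $P_wg=0$, so $\|g\|_4\le Cw^{-1}\|g\|_X$ by Jackson's inequality. Bernstein's inequality now yields
$$\|P_w^Nf-P_wf\|_X=\|P_w^Ng\|_X\le C\|f-P_wf\|_X .$$
Thus the $P_w^N$ are uniformly bounded on $X$ and converge strongly to the identity.

For the last claim, write
$$\nabla\rho(f_w)-\nabla\rho(f)=\rho'(f_w)(\nabla f_w-\nabla f)+\big(\rho'(f_w)-\rho'(f)\big)\nabla f .$$
The first term tends to zero in $L^4$ because $\rho'(f_w)$ is bounded, and the second does so by dominated convergence. For $\rho(t)=t_+$, we use that $\nabla f=0$ almost everywhere on $\{f=0\}$. ∎

**Lemma D.2.** *For fixed $W$ and $G\in C(\mathbb T^2\times\mathbb T^k)$,*
$$P_W\big[G(x,y,Mx,M^2x,\dots,M^kx)\big]\to P_W\big[\mathbb E\,G(x,y,\theta_1,\dots,\theta_k)\big]\qquad\text{as }M\to\infty,$$
*uniformly for $G$ in compact sets.*

*Proof.* If $G$ is a trigonometric polynomial, equality holds for large $M$, because $|\sum_jn_jM^j|\to\infty$ for every nonzero $n\in\mathbb Z^k$. Both sides are linear in $G$ and uniformly bounded as maps into $\mathcal B_W$. The claim follows by density. ∎

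**Theorem D.3** (Kronecker; see [7, Lemma 2]). *If $v_1,\dots,v_k\in\mathbb R$ are linearly independent over $\mathbb Q$, then $\{(\lambda v_1,\dots,\lambda v_k):\lambda\in\mathbb R\}$ is dense in $\mathbb T^k$.*
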